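# A short proof of the penalized least squares risk bound for convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheang and Barron bounded the risk of penalized least squares model selection relative to the best function in a convex class, for targets that may lie outside the class. We give a short, self-contained proof. The regret of the estimator is treated as a predictor of which points of a double sample were used for training. A covering argument shows that such a predictor cannot do much better than zero, and convexity turns this fact into the risk bound. The proof allows a slightly smaller penalty and gives a smaller remainder than the original statement.

## 1. Introduction

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, let $f^*(x)=E[Y|X=x]$, and let $\|\cdot\|$ be the $\mathcal L_2(P_X)$ norm. Suppose that an estimate $\hat f_m$ is fitted in each of countably many models $\mathcal F_m$, all contained in a convex class $\mathcal C$. Penalized least squares returns $\hat f=\hat f_{\hat m}$, where $\hat m$ minimizes

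$$\frac1n\sum_{i=1}^n\big(Y_i-\hat f_m(X_i)\big)^2+\frac{\mathrm{pen}_n(m)}{n}. \tag{1}$$

For penalties determined by empirical $l_2$ covering numbers, Cheang and Barron [4, Theorem 1] state that

$$E\|\hat f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2\le 4\min_m\left\{a^2_{m,\mathcal C}+\frac{\mathrm{pen}_n(m)}n\right\}+\frac{4\bar B^2}{n}. \tag{2}$$

Here $f_{\mathcal C}$ is the projection of $f^*$ onto $\mathcal C$, the number $a^2_{m,\mathcal C}$ is the expected gap in training error between $\hat f_m$ and the best fit in $\mathcal C$, and $\bar B/2$ bounds the residuals. The result extends work of Lee *et al* [9] on a single model. It charges the error $\|f_{\mathcal C}-f^*\|^2$ with coefficient one, whereas the related bounds of Barron *et al* [2] and Klusowski and Barron [8] multiply the approximation error by a larger constant.

No proof is printed in [4]. The route indicated there goes through a three-parameter tail inequality for a ratio with an empirical variance in the denominator. The simplest later arguments we know for bounds of this type use the offset processes of Liang *et al* [10]. Their proof separates a multiplier process from a quadratic process and applies a contraction argument to each. Closest to ours is the argument of Vijaykumar [13], who uses symmetrization and contraction to reach an offset process of loss differences, and then bounds its exponential moment on a cover. See also Kanade *et al* [7] and Puchkin and Zhivotovskiy [11]. These works address other estimators and settings, with other constants.

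Our proof bounds a single squared distance from both sides. The lower bound, in section 2, uses the triangle inequality and $\cosh x\le e^{x^2/2}$. The upper bound, in section 3, uses one identity for the squared loss along a line segment. There is no ratio inequality, tail integration, splitting of the process, contraction or chaining. Section 4 recovers the application to neural nets.

## 2. An Empirical Process Bound

Let $D_1,\dots,D_n,D_1',\dots,D_n'$ be independent with common law $P$. Write $P_n$ for the average over the training points $D_i$ and $P_n'$ for the average over the test points $D_i'$. Give $\mathbb R^{2n}$ the metric

$$\rho(w,w')=\Big(\frac1{2n}\sum_{j=1}^{2n}(w_j-w_j')^2\Big)^{1/2}.$$

For a nonempty class $\mathcal G$ of real functions, let $\mathcal N_2(\delta,\mathcal G)$ be the least number of closed $\rho$-balls of radius $\delta$ that cover the vectors of values of its members on the double sample. The centers are arbitrary, since requiring them to lie in the class only increases this number. As in [4], measurability is taken for granted.

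Label the training points $-1$ and the test points $+1$. The squared error of $g$ as a predictor of these labels is

$$Q(g)=P_n(1+g)^2+P_n'(1-g)^2 .$$

The zero function has $Q(0)=2$. The lemma says that a class with a small cover cannot do much better.

**Lemma 1.** For every $\delta\ge0$,

$$E\sup_{g\in\mathcal G}\exp\Big\{\frac n4\big(2-Q(g)\big)\Big\}\le 2e^{n\delta}\,E\mathcal N_2(\delta,\mathcal G). \tag{3}$$

**Proof.** Generate the data from $2n$ independent draws $U_1,\dots,U_n,V_1,\dots,V_n$ from $P$ and independent fair signs $\sigma_1,\dots,\sigma_n$. Set $(D_i',D_i)=(U_i,V_i)$ if $\sigma_i=1$, and $(D_i',D_i)=(V_i,U_i)$ otherwise. Condition on $(U,V)$, which fixes the covering number, and identify each $g$ with its vector of values at $(U,V)$. The vector of labels is $s=(\sigma,-\sigma)$, and $Q(g)=2\rho(s,g)^2$.

Let $T$ consist of the origin and the centers of a minimal $\delta$-cover, chosen without reference to $\sigma$. Then $|T|\le2\mathcal N_2(\delta,\mathcal G)$, and the distance $r$ from $s$ to $T$ is at most $\rho(s,0)=1$. By the triangle inequality, $\rho(s,g)\ge r-\delta$ for every $g\in\mathcal G$. Hence

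$$\rho(s,g)^2\ge 2r\rho(s,g)-r^2\ge r^2-2\delta .$$

The supremum in (3) is therefore at most

$$e^{n\delta}\sum_{w\in T}\exp\Big\{\frac n2\big(1-\rho(s,w)^2\big)\Big\}.$$

For $w=(u,v)$, the exponent equals $\sum_i\big[\sigma_i(u_i-v_i)/2-(u_i^2+v_i^2)/4\big]$. Since $\cosh x\le e^{x^2/2}$, the mean of this summand over the signs is

$$\prod_{i=1}^n\cosh\Big(\frac{u_i-v_i}2\Big)e^{-(u_i^2+v_i^2)/4}\le\prod_{i=1}^n e^{-(u_i+v_i)^2/8}\le1 .$$

Sum over $T$ and average over $(U,V)$. ∎

**Remark.** Random exchange within pairs is the classical symmetrization of Vapnik and Chervonenkis, and the last display is the finite class calculation for offset processes, as in [10]. The view of overfitting as recognizing the training half of a double sample is that of Steinke and Zakynthinou [12]. An affine relation between offset complexity and approximation error appears in Ellis and Neff [5]. The benefit of the distance form here is that one triangle inequality discretizes the linear and quadratic terms together.

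## 3. The Risk Bound

We use the assumptions of [4]. The response satisfies $|Y|\le B_0$, the functions in the convex class $\mathcal C$ are bounded by $B$, and $\bar B=2(B_0+B)$. The function $f_{\mathcal C}\in\mathcal C$ minimizes $\|f-f^*\|$ over $\mathcal C$. For $D=(X,Y)$ write $\ell_f(D)=(Y-f(X))^2$, and set

$$A(f)=P_n\ell_f-\inf_{h\in\mathcal C}P_n\ell_h,\qquad a^2_{m,\mathcal C}=EA(\hat f_m),\qquad R_n=\inf_m\Big\{a^2_{m,\mathcal C}+\frac{\mathrm{pen}_n(m)}n\Big\}.$$

**Theorem 1.** For each $m$, let $\hat f_m$ be any estimator with values in $\mathcal F_m\subset\mathcal C$, for instance the least squares estimator. Suppose that, for some numbers $\delta_m\ge0$,

$$\sum_m\exp\Big\{\frac{n\delta_m-\mathrm{pen}_n(m)}{\bar B^2}\Big\}\,E\mathcal N_2\Big(\frac{\delta_m}{\bar B},\mathcal F_m\Big)\le1. \tag{4}$$

If $\hat m$ minimizes (1), then $\hat f=\hat f_{\hat m}$ satisfies

$$E\|\hat f-f_{\mathcal C}\|^2\le E\|\hat f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2\le4R_n+\frac{4\bar B^2\log2}{n}. \tag{5}$$

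Condition (10) of [4] is (4) with an additional term $n\delta_m^2/(2\bar B^4)$ in each exponent, so it implies (4). Since $\log 2<1$, the bound (2) follows.

**Proof.** Dividing $Y$ and all functions by $\bar B$, and $\delta_m$ and the penalties by $\bar B^2$, we may assume $\bar B=1$. The map $z\mapsto(Y-z)^2$ is then $1$-Lipschitz on $[-B,B]$. Thus for $f\in\mathcal C$ the regret $g=\ell_f-\ell_{f_{\mathcal C}}$ satisfies $g^2\le(f-f_{\mathcal C})^2$. Its mean is $Pg=\|f-f^*\|^2-\|f_{\mathcal C}-f^*\|^2$.

For $0<t<1$ the function $f_t=f_{\mathcal C}+t(f-f_{\mathcal C})$ lies in $\mathcal C$, and expanding the square gives

$$\ell_{f_t}-\ell_{f_{\mathcal C}}=tg-t(1-t)(f-f_{\mathcal C})^2. \tag{6}$$

The left side has nonnegative mean. Dividing by $t$ and letting $t\to0$ gives $Pg\ge\|f-f_{\mathcal C}\|^2\ge Pg^2$. This proves the first inequality in (5), and also

$$P(1-g)^2\le1-Pg. \tag{7}$$

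At $t=1/2$, identity (6) reads $2g+(f-f_{\mathcal C})^2=4(\ell_f-\ell_{f_{1/2}})$. As $f_{1/2}\in\mathcal C$, averaging over the training points gives

$$P_n(1+g)^2\le1+4A(f). \tag{8}$$

Let $\mathcal G_m$ be the class of regrets of functions in $\mathcal F_m$. The centers of a cover of $\mathcal F_m$ may be clipped to $[-B,B]$, so the Lipschitz property gives $\mathcal N_2(\delta_m,\mathcal G_m)\le\mathcal N_2(\delta_m,\mathcal F_m)$. Let $\hat g$ be the regret of $\hat f$, and put

$$Z=\frac n4\big(2-Q(\hat g)\big)-\mathrm{pen}_n(\hat m).$$

By Lemma 1 and (4),

$$Ee^Z\le\sum_m e^{-\mathrm{pen}_n(m)}\,E\sup_{g\in\mathcal G_m}e^{n(2-Q(g))/4}\le2,$$

so $EZ\le\log2$ by Jensen's inequality.

The test points are independent of $(\hat m,\hat f)$ and the training points. Writing $E'$ for the expectation over the test points, we obtain from (7), (8) and the choice of $\hat m$ that, for every $m$,

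$$E'Z\ \ge\ \frac n4P\hat g-nA(\hat f)-\mathrm{pen}_n(\hat m)\ \ge\ \frac n4P\hat g-nA(\hat f_m)-\mathrm{pen}_n(m). \tag{9}$$

Taking expectations gives $EP\hat g\le4\big[a^2_{m,\mathcal C}+(\mathrm{pen}_n(m)+\log2)/n\big]$. The infimum over $m$ yields (5). ∎

**Remark.** The use of convexity to bound $Pg^2$ by $Pg$ is from [9]. Comparison with a midpoint is a standard device for convex losses; see Bartlett *et al* [3]. Applied to the training error in (8), it plays the role of the offset condition of [7].

**Models of dimension $d_m$.** Suppose that $n\ge2$ and $\mathcal N_2(1/(2n),\mathcal F_m)\le n^{d_m}$, where $d_m\ge1$ and $\sum_m n^{-\kappa d_m}\le1$. One may take $\kappa=1$ when the $d_m$ are distinct integers. With $\delta_m=\bar B/(2n)$ and

$$\mathrm{pen}_n(m)=Kd_m\log n,\qquad K=(1+\kappa)\bar B^2+\bar B,$$

the $m$th term of (4) is at most $n^{-\kappa d_m}$. This gives the special case noted after Theorem 1 of [4].

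Some limit on the number of models of each dimension is implicit there. To see that it is needed, take $Y=0$ and $X$ uniform on $[0,1]$, and make each indicator of a finite union of rational intervals, including the empty union, a separate model of dimension one. Then $R_n=K(\log n)/n$, yet (1) has minimizers with squared error above $1/2$.

## 4. Application to Neural Networks

Let $\Phi$ consist of the functions $\zeta\,1_{\{a\cdot x>b\}}$ on $\mathbb R^d$ with $|\zeta|\le c$, and take $B\ge c$. The models are the networks

$$\mathcal F_m=\Big\{\sum_{k=1}^m\lambda_k1_{\{a_k\cdot x>b_k\}}:\ \sum_{k=1}^m|\lambda_k|\le c\Big\}.$$

Let $f_{\mathcal C}$ be a version, bounded by $c$, of the projection of $f^*$ onto the $\mathcal L_2(P_X)$ closure of $\mathrm{conv}\,\Phi$. To have a class of functions defined at every point, we take $\mathcal C=\mathrm{conv}(\Phi\cup\{f_{\mathcal C}\})$.

**Theorem 2.** Let $|Y|\le B_0$ and $2n\ge d+1$, and let $q(m)>0$ satisfy $\sum_mq(m)\le1$. Let $\hat f_m\in\mathcal F_m$ be the least squares estimator, or any estimator with $A(\hat f_m)\le4c^2/m$. If

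$$\mathrm{pen}_n(m)\ge\bar B^2\Big[(d+1)m\log\frac{2en}{d+1}+m\log(n+1)+1+\log\frac1{q(m)}\Big], \tag{10}$$

then (5) holds, with $R_n\le\min_m\{4c^2/m+\mathrm{pen}_n(m)/n\}$.

**Proof.** We use two standard counting bounds. Half-spaces have VC dimension $d+1$, so by Sauer's lemma they cut out at most $(2en/(d+1))^{d+1}$ subsets of $2n\ge d+1$ points. By comparison of volumes, the $l_1$ ball of radius $c$ in $\mathbb R^m$ has an $\eta$-cover in $l_1$ of size at most $(1+2c/\eta)^m$.

Changing $\lambda$ by $\eta$ in $l_1$ changes the network by at most $\eta$ at each point. Taking $\eta=\bar B/n\ge2c/n$ gives

$$\mathcal N_2(\bar B/n,\mathcal F_m)\le\Big(\frac{2en}{d+1}\Big)^{(d+1)m}(n+1)^m .$$

With $\delta_m=\bar B^2/n$, the $m$th term of (4) is therefore at most $q(m)$, and Theorem 1 applies.

It remains to bound $A(\hat f_m)$ for least squares, which we do by Maurey's sampling argument (see Barron [1], and Jones [6] for the greedy version). Given $h\in\mathrm{conv}\,\Phi$, average $m$ independent random members of $\Phi$ with mean $h$. The average lies in $\mathcal F_m$ and has variance at most $c^2/m$ at each point. Its mean training error is thus at most $P_n\ell_h+c^2/m$, and so $P_n\ell_{\hat f_m}\le P_n\ell_h+c^2/m$. Since $f_{\mathcal C}$ is an almost everywhere limit of a sequence in $\mathrm{conv}\,\Phi$, the infima of $P_n\ell_h$ over $\mathrm{conv}\,\Phi$ and over $\mathcal C$ agree almost surely. Hence $A(\hat f_m)\le c^2/m$ almost surely. ∎

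**Remark.** For $n\ge2$, the right side of (10) is smaller than the penalty (14) of [4], whose counting bound also presupposes $2n\ge d+1$. Take $q(m)=6/(\pi m)^2$ and any penalty of order $\bar B^2md\log n$ satisfying (10). The choice $m=\lceil(c/\bar B)\sqrt{n/(d\log n)}\,\rceil$ then gives

$$R_n=O\Big(c\bar B\sqrt{\frac{d\log n}n}+\frac{\bar B^2d\log n}{n}\Big).$$
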